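\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tm}{\tilde m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\RSVD}{RSVD}

\title{Momentum Low-rank Compression without Large Batches:\\ A Sharp Threshold for MLorc-Lion and a Memory-Free Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MLorc saves optimizer memory by storing a low-rank approximation of the momentum. For an $m\times n$ parameter with $d=mn$ entries, the known guarantee for MLorc-Lion needs a momentum weight $\beta_1=O(d^{-1/2})$ and a batch size that grows with the target accuracy. We prove that guarantee for every $\beta_1<1/(\sqrt m+2)$, at any rank and without oversampling. For $m\le n$ the order $m^{-1/2}$ is sharp: beyond it, MLorc-Lion diverges on a smooth convex problem with exact gradients. The large batch is also necessary. We then remove both restrictions, without additional optimizer state, by subtracting the discarded part of the momentum from the weights. The corrected method attains the $O(\sqrt d\,T^{-1/4})$ rate of uncompressed Lion with batch size one and with constants independent of the rank. It only requires that compression not increase the Frobenius norm. The analysis extends to Muon and to Adam with both moments compressed.
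\end{abstract}

\section{INTRODUCTION}

Optimizer states take up much of the memory used to train a large language model. MLorc \citep{shen} reduces this cost by applying a randomized SVD (RSVD) to the momentum after every step and keeping only the factors. The main theorem of \citet{shen} concerns the version built on Lion \citep{lion}. For an $L$-smooth loss with initial gap $\Delta$, gradient variance $\sigma^2$ and batch size $b$, it states that
\begin{equation}\label{eq:old}
\frac1T\sum_{t=1}^T\E\|\nabla f(W_t)\|_{1,1}\le O(1)\left[\sqrt{\frac{dL\Delta}{T}}+\sigma\sqrt{\frac db}\right].
\end{equation}

This leaves a gap between MLorc-Lion and Lion. The formal statement requires $\beta_1<1/(4\sqrt d)$, which is about $6\times10^{-5}$ for a $4096\times4096$ layer, whereas the default for Lion is $0.9$. It requires oversampling $p\ge2$, whereas the reported experiments use $p=0$. Finally, the second term of \eqref{eq:old} does not decay with $T$, although uncompressed Lion converges with one sample per step \citep{dong}.

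We determine which of these restrictions belong to the algorithm, and then change one line of the algorithm to remove those. The difficulty is a mismatch of norms. RSVD never increases the Frobenius norm, but it can inflate the entrywise $\ell_1$ norm, which governs sign steps. Our contributions are the following.
\begin{itemize}
\item For unmodified MLorc-Lion we prove \eqref{eq:old} for all $\beta_1<1/(\sqrt m+2)$, all ranks and all $p\ge0$. On square layers, this raises the admissible $\beta_1$ from order $d^{-1/2}$ to order $d^{-1/4}$. Rescaling the stored momentum by one scalar extends the bound to all $\beta_1\le\beta_2<1$ (Theorem~\ref{thm:upper}).
\item For the unmodified method, we show that neither the order $m^{-1/2}$ nor the term $\sigma\sqrt{d/b}$ can be improved (Theorem~\ref{thm:lower}).
\item With a residual correction, we replace $\sigma\sqrt{d/b}$ by the vanishing term $\sqrt d\,(L\Delta\sigma^2/(bT))^{1/4}$ for every batch size and rank (Theorem~\ref{thm:main}). The same correction gives a guarantee for MLorc with Adam (Theorem~\ref{thm:adam}).
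\end{itemize}

\section{RELATED WORK}

\textbf{Low-rank optimizer states.} GaLore \citep{galore} keeps its states in a subspace computed from a stochastic gradient. \citet{golore} show that it can fail and restore convergence with random subspaces. DRAM \citep{dram} combines principal and random directions for Muon. The bounds of these two works deteriorate as the rank decreases. LDAdam \citep{ldadam} and the scheme of \citet{buffer} retain a full-size error buffer. LoRA-Pre \citep{lorapre} factorizes the momentum and is shown to reach a neighborhood of a stationary point.

\textbf{Residual correction.} Taking a state-free step outside the stored subspace is an idea of Fira \citep{fira}, FRUGAL \citep{frugal} and \citet{nguyen}. The closest work to Theorem~\ref{thm:main} is \citet{yang}, who prove $O(T^{-1/4})$ rates for momentum SGD and Muon with such a step. Their basis is chosen before each stage and held fixed during it, and the momentum is reset between stages. For a fixed basis our correction term reduces to theirs, so we do not claim that idea. Their theorems do not cover MLorc, whose subspace changes at every step and depends on the current noise. Moreover, the entrywise operations of Lion and Adam do not preserve that subspace. Our analysis needs no subspace structure and no resets.

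\textbf{Sign-based methods.} \citet{dong} prove the rate $O(\sqrt d\,T^{-1/4})$ for Lion, and \citet{yu} refine it under coordinatewise assumptions. Both store the full momentum. Treating the $\ell_1$ norm of the momentum as an energy comes from \citet{lionk}. \citet{smirnova} use linear objectives to show that sign-compressed Muon can ascend. Our noise example adapts the skewed-noise example of \citet{karimireddy}.

\section{PRELIMINARIES AND CORRECTED MLORC}

We first recall MLorc-Lion. We then describe two corrections, their memory cost, and the convergence results.

\subsection{Preliminaries}

\textbf{Notation.} Parameters lie in $\R^{m\times n}$, and $d=mn$. We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{1,1}$ for the Frobenius, spectral and entrywise $\ell_1$ norms. Signs, squares, square roots and quotients of matrices are entrywise, with $\sign(0)=0$. The mini-batch gradient $g_t$ averages $b$ fresh independent samples $\nabla f(W_t;\xi)$. Throughout, $\beta_1,\beta_2\in[0,1)$.

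\textbf{MLorc-Lion.} Starting from $\tm_0=0$, the method of \citet{shen} iterates
\begin{align}
c_t&=\beta_1\tm_{t-1}+(1-\beta_1)g_t,\qquad m_t=\beta_2\tm_{t-1}+(1-\beta_2)g_t,\notag\\
\tm_t&=\RSVD(m_t),\label{eq:compress}\\
W_{t+1}&=W_t-\alpha\sign(c_t).\label{eq:step}
\end{align}
RSVD has target rank $r\ge1$ and oversampling $p\ge0$, with $r+p\le\min\{m,n\}$. Let $k$ be the number of stored singular triplets. We cover both conventions, $k=r+p$ and $k=r$ (Appendix~\ref{app:rsvd}).

\subsection{Corrected MLorc}

\subsubsection{Algorithm and Implementation}

The scaled method, \textbf{MLorc-Lion-S}, replaces \eqref{eq:compress} by
\[
\tm_t=\tau_t\RSVD(m_t),\qquad \tau_t=\min\left\{1,\frac{\|m_t\|_{1,1}}{\|\RSVD(m_t)\|_{1,1}}\right\},
\]
with $\tau_t=1$ if the denominator vanishes. It keeps pure sign steps and has no new hyperparameter.

The residual method, \textbf{MLorc-Lion-R}, keeps \eqref{eq:compress} and replaces \eqref{eq:step} by
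\[
W_{t+1}=W_t-\alpha\sign(c_t)-\kappa(m_t-\tm_t),
\]
where $\kappa>0$. Both methods coincide with Lion when compression is lossless.

Similarly, \textbf{MLorc-Adam-R} starts from $\tm_0=\tilde v_0=0$ and iterates
\begin{gather*}
m_t=\beta_1\tm_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2\Gamma(\tilde v_{t-1})+(1-\beta_2)g_t^2,\qquad \hat v_t=v_t/(1-\beta_2^t),\\
\tm_t=\RSVD(m_t),\qquad \tilde v_t=\RSVD(v_t),\qquad
W_{t+1}=W_t-\frac{\alpha\, m_t}{\sqrt{\hat v_t}+\varepsilon}-\kappa(m_t-\tm_t).
\end{gather*}
As in \citet{shen}, $\Gamma$ replaces each negative entry by the mean absolute value of the negative entries. For $\kappa=0$ this is their MLorc-AdamW with no weight decay and the warm-up schedule $\alpha(1-\beta_1^t)$.

\subsubsection{Memory Consumption Analysis}

Neither correction adds persistent state. The scalar $\tau_t$ is absorbed into the stored singular values, and the residual $m_t-\tm_t$ is used in the step that creates it. Each compressed moment therefore still occupies $k(m+n)$ numbers. The extra work is $O(kmn)$ per step, which is at most the order of RSVD itself.

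\subsubsection{Convergence Analysis}

We work under the two assumptions of \citet{shen}, with $0<\Delta=f(W_1)-\inf f<\infty$.

\begin{assumption}\label{ass:smooth}
$\|\nabla f(W)-\nabla f(W')\|_F\le L\|W-W'\|_F$ for all $W,W'$.
\end{assumption}

\begin{assumption}\label{ass:var}
$\E\nabla f(W;\xi)=\nabla f(W)$ and $\E\|\nabla f(W;\xi)-\nabla f(W)\|_F^2\le\sigma^2$ for all $W$.
\end{assumption}

Write $\sigma_b=\sigma/\sqrt b$, and define
\[
\mathcal G_T=\frac1T\sum_{t=1}^T\E\|\nabla f(W_t)\|_{1,1},\qquad
\eta_*=\min\left\{1,\sqrt{\frac{L\Delta}{\sigma_b^2T}}\right\}.
\]
A quotient by $\sigma_b=0$ is read as $+\infty$. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:var}, with $\alpha=\sqrt{2\Delta/(dLT)}$ and any $r\ge1$, $p\ge0$,
\[
\mathcal G_T\le\frac{1+\rho}{1-\rho}\left[\sqrt{\frac{2dL\Delta}{T}}+\sigma\sqrt{\frac db}\right]
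\]
holds in each of the following cases:
\begin{enumerate}
\item[(i)] for MLorc-Lion with $\beta_1<1/(\sqrt m+2)$ and any $\beta_2$, where $\rho=\beta_1\sqrt m/(1-2\beta_1)$;
\item[(ii)] for MLorc-Lion-S with $\beta_1\le\beta_2$, where $\rho=\beta_1$.
\end{enumerate}
\end{theorem}

In case (i) the prefactor is at most $3$ when $\beta_1\le1/(2\sqrt m+2)$. This range contains that of \citet{shen}, so \eqref{eq:old} follows. If $m>n$, running the method on $W^\top$ replaces $m$ by $n$. Case (ii) includes the default pair $(0.9,0.99)$ in every dimension.

For the converse, fix $m,n,r,p,\beta_1,\beta_2,b$ and $\sigma$. We say that MLorc-Lion \emph{fails at level $\ell$} if the following holds for all $L,\bar\alpha>0$. There are a convex $f\ge0$ and an oracle satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:var}, and a point $W_1$, such that for every $\alpha\in(0,\bar\alpha]$,
\[
\Pr\big[\,\|\nabla f(W_t)\|_{1,1}=\ell\text{ for all }t,\text{ and }f(W_t)\to\infty\,\big]\ge\tfrac12 .
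\]
In particular, $\mathcal G_T\ge\ell/2$ for every $T$.

\begin{theorem}\label{thm:lower}
Let $k<\min\{m,n\}$. There is a constant $C=C(k,\beta_2)$ such that:
\begin{enumerate}
\item[(i)] if $\beta_1\ge\max\{4/\sqrt{m-1},\,C/\sqrt{n-k}\}$, MLorc-Lion fails at every level $\ell>0$, even with $\sigma=0$;
\item[(ii)] if $\beta_1\le1/8$ and $\sigma>0$, MLorc-Lion fails at level $\sigma\sqrt{d/(32b)}$.
\end{enumerate}
When $k=r$ and $p\ge1$, the constant $C$ does not depend on $\beta_2$.
\end{theorem}

Thus, for $m\le n$ and fixed $k$ and $\beta_2$, the critical value of $\beta_1$ is $\Theta(m^{-1/2})$. For sufficiently wide matrices it is determined up to a factor of about four. If $m>1024$ and $n\ge k+64C^2$, the two cases cover every $\beta_1$, so no choice of $\beta_1$ removes the noise term of \eqref{eq:old}. The residual correction does remove it.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:var} hold. Run MLorc-Lion-R with RSVD, or with any rule that chooses $\tm_t$ at step $t$ subject to $\|\tm_t\|_F\le\|m_t\|_F$. Let $\alpha>0$, $\beta_1$, $\beta_2$ and $b\ge1$ be arbitrary, and set $\kappa=\min\{1/(25L),\ \alpha\sqrt d/(\sigma_b(1-\beta_2)^{3/2})\}$. Then
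\begin{equation}\label{eq:main}
\mathcal G_T\le\frac{3\Delta}{2\alpha T}+\frac{275\,L\alpha d}{1-\beta_2}+\Big(20\sqrt{1-\beta_2}+2(1-\beta_1)\Big)\sigma\sqrt{\frac db}.
\end{equation}
In particular, if $1-\beta_2=\eta_*$, $1-\beta_1\le\sqrt{\eta_*}$ and $\alpha=\sqrt{\eta_*\Delta/(dLT)}$, then
\begin{equation}\label{eq:rate}
\mathcal G_T\le O(1)\left[\sqrt{\frac{dL\Delta}{T}}+\sqrt d\left(\frac{L\Delta\sigma^2}{bT}\right)^{1/4}\right],
\end{equation}
where $O(1)$ is a numerical constant.
\end{theorem}

With $b=1$, and even with $r=1$ and $p=0$, we obtain $\mathcal G_T\le\epsilon$ from $O(\Delta Ld\epsilon^{-2}+\Delta Ld^2\sigma^2\epsilon^{-4})$ samples. The leading term is the complexity that \citet{dong} prove for uncompressed Lion. By contrast, \eqref{eq:old} needs $b=\Theta(d\sigma^2\epsilon^{-2})$. Theorem~\ref{thm:main} also holds for the Muon step: replace $\sign(c_t)$ by the polar factor of $c_t$, the norm $\|\cdot\|_{1,1}$ by the nuclear norm, and $d$ by $\min\{m,n\}$.

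\begin{theorem}[informal]\label{thm:adam}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:var}, for every $\beta_2$, $\varepsilon>0$, $r$, $p$ and $b$, suitably tuned MLorc-Adam-R satisfies \eqref{eq:rate} with the right-hand side multiplied by
\[
\Lambda=\left(1+\frac{\sqrt{6L\Delta+\sigma_b^2}}{\varepsilon\,d^{1/4}}\right)^{1/2}.
\]
\end{theorem}

Appendix~\ref{app:adam} gives the parameters and the constant. No bound on the gradients is assumed.

\section{CONCLUSIONS AND FUTURE WORK}

Unmodified MLorc-Lion tolerates $\beta_1$ up to order $m^{-1/2}$ and needs large batches. A scalar rescaling removes the first restriction. Applying the discarded momentum to the weights removes both and recovers the rate of Lion at every rank.

These are worst-case results, and we report no experiments. The constant $C$ in Theorem~\ref{thm:lower} is large, so the theorem does not conflict with the empirical success of MLorc. The rate \eqref{eq:rate} shows that compression costs only a constant factor relative to the known bound for Lion. It does not show an advantage over SGD, which attains the same rate. Three questions remain open here: (1) the convergence of MLorc-AdamW without a correction or with weight decay; (2) whether \eqref{eq:rate} is attainable with low-rank state and pure sign steps; (3) whether the coordinatewise bounds of \citet{yu} survive compression.

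\begin{thebibliography}{99}\small
\bibitem[Bai et al.(2026)]{dram} H. Bai, D. Yu, X. Zhao, S. Yang, Y. Wang, L. Zhang. DRAM: Memory-efficient Muon via rank reallocation in principal-random subspaces. arXiv:2611.28595.
\bibitem[Chen et al.(2023)]{lion} X. Chen et al. Symbolic discovery of optimization algorithms. NeurIPS, 2023.
\bibitem[Chen et al.(2024a)]{lionk} L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. ICLR, 2024.
\bibitem[Chen et al.(2024b)]{fira} X. Chen et al. Fira: Can we achieve full-rank training of LLMs under low-rank constraint? Preprint, 2024.
\bibitem[Dong et al.(2024)]{dong} Y. Dong, H. Li, Z. Lin. Convergence rate analysis of LION. arXiv:2411.07724.
\bibitem[Guo et al.(2021)]{guo} Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family. Preprint, 2021.
\bibitem[Halko et al.(2011)]{halko} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review 53(2), 2011.
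\bibitem[He et al.(2024)]{golore} Y. He, P. Li, Y. Hu, C. Chen, K. Yuan. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289.
\bibitem[Karimireddy et al.(2019)]{karimireddy} S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
\bibitem[Moayedikia(2026)]{buffer} A. Moayedikia. Dimension-free buffer bounds for compressed-momentum error feedback. arXiv:2611.25463.
\bibitem[Nguyen and Nguyen(2024)]{nguyen} T. H. Nguyen, H. L. Nguyen. Lean and mean adaptive optimization via subset-norm and subspace-momentum with convergence guarantees. arXiv:2411.07120.
\bibitem[Robert et al.(2024)]{ldadam} T. Robert, M. Safaryan, I.-V. Modoranu, D. Alistarh. LDAdam: Adaptive optimization from low-dimensional gradient statistics. arXiv:2410.16103.
\bibitem[Shen et al.(2025)]{shen} W. Shen, Y. Zhang, M. Huang, M. Xu, J. Zhang, C. Shen. MLorc: Momentum low-rank compression for memory efficient large language model adaptation. arXiv:2506.01897; AISTATS, 2026.
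\bibitem[Smirnova and Kravatskiy(2026)]{smirnova} M. Smirnova, A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674.
\bibitem[Wang et al.(2026)]{lorapre} Z. Wang, J. Liang, R. He, Z. Wang, T. Tan. Taming momentum: Rethinking optimizer states through low-rank approximation. arXiv:2602.24283.
\bibitem[Yang et al.(2026)]{yang} S. Yang, H. Tao, D. Yu, H. Bai, W. Jiang, S. Gao, P. Bu, L. Zhang. Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. arXiv:2610.19844.
\bibitem[Yu et al.(2026)]{yu} D. Yu, H. Tao, Y. Wan, L. Luo, L. Zhang. Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425.
\bibitem[Zhao et al.(2024)]{galore} J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. ICML, 2024.
\bibitem[Zmushko et al.(2024)]{frugal} P. Zmushko et al. FRUGAL: Memory-efficient optimization by reducing state overhead for scalable training. arXiv:2411.07837.
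\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:rsvd} records the properties of RSVD that we use. Appendix~\ref{app:proofs} proves three lemmas and then the four theorems.

\section{Details on RSVD}\label{app:rsvd}

Given $X\in\R^{m\times n}$, RSVD \citep{halko} draws a fresh standard Gaussian matrix $\Omega\in\R^{n\times(r+p)}$. It computes the orthonormal factor $Q$ of a thin QR decomposition of $X\Omega$, and then an SVD of $Q^\top X$. Let $U_k$ hold the leading $k$ left singular vectors of $Q^\top X$. The reconstructed matrix is $\RSVD(X)=PX$, where $P=QU_kU_k^\top Q^\top$. It has three properties.
\begin{enumerate}
\item[(R1)] $P$ is an orthogonal projector of rank $k$. Hence no column grows in Euclidean norm.
\item[(R2)] If $k=r+p$, then $P=QQ^\top$, so $(I-P)X\Omega=0$.
\item[(R3)] If $X$ has rank at most $r+p$, then $X\Omega$ and $X$ have the same range almost surely. In that case $PX$ is an exact rank-$k$ truncated SVD of $X$.
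\end{enumerate}
We also use the standard identity $\|P-\Pi\|_{\rm op}=\|(I-P)\Pi\|_{\rm op}$ for orthogonal projectors of equal rank. Both sides equal the sine of the largest principal angle between their ranges.

\section{Proofs}\label{app:proofs}

In this appendix $\|\cdot\|$ is the Frobenius or Euclidean norm, $G_t=\nabla f(W_t)$ and $s_t=\sign(c_t)$. Let $\F_t$ contain all randomness of steps $1,\dots,t$, and write $\E_t=\E[\,\cdot\mid\F_{t-1}]$. Then $\E_tg_t=G_t$ and $\E_t\|g_t-G_t\|^2\le\sigma_b^2$. Smoothness gives $\|\nabla f(W)\|^2\le2L(f(W)-\inf f)$.

\subsection{Lemmas}

\begin{lemma}\label{lem:align}
In both cases of Theorem~\ref{thm:upper}, every sample path satisfies
\[
S:=\sum_{t=1}^T\ip{g_t}{s_t}\ge\frac{1-\rho}{1+\rho}\sum_{t=1}^T\|g_t\|_{1,1}.
\]
\end{lemma}

\begin{proof}
Split $g_t=g_t^++g_t^-$, where $g_t^+$ keeps the entries with $(g_t)_{ij}(c_t)_{ij}>0$. Put $S_\pm=\sum_t\|g_t^\pm\|_{1,1}$ and $\lambda=\beta_1/(1-\beta_1)$. By the definition of $c_t$,
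\begin{equation}\label{eq:bad}
S\ge S_+-S_-,\qquad |g_t^-|\le\lambda|\tm_{t-1}|\quad\text{entrywise}.
\end{equation}

\emph{Case (i).} Let $N(X)$ be the sum of the Euclidean norms of the columns of $X$. Then $N(X)\le\|X\|_{1,1}\le\sqrt m\,N(X)$. By (R1), $N(\tm_t)\le\beta_2N(\tm_{t-1})+(1-\beta_2)N(g_t)$. Summing, and using $\tm_0=0$ and \eqref{eq:bad}, gives
\[
\sum_tN(\tm_{t-1})\le\sum_tN(g_t)\le S_++\lambda\sum_tN(\tm_{t-1}).
\]
Since $\lambda<1$, we get $S_-\le\lambda\sqrt m\sum_tN(\tm_{t-1})\le\frac{\lambda\sqrt m}{1-\lambda}S_+=\rho S_+$. This is equivalent to $S_+-S_-\ge\frac{1-\rho}{1+\rho}(S_++S_-)$.

\emph{Case (ii).} Because $\beta_1\le\beta_2$, the matrix $c_t$ is a convex combination of $m_t$ and $g_t$. Comparing signs entry by entry gives $\ip{g_t}{\sign(m_t)}\le\ip{g_t}{s_t}$. Therefore
\[
\|\tm_t\|_{1,1}\le\|m_t\|_{1,1}=\ip{m_t}{\sign(m_t)}\le\beta_2\|\tm_{t-1}\|_{1,1}+(1-\beta_2)\ip{g_t}{s_t}.
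\]
Summing yields $\sum_t\|\tm_{t-1}\|_{1,1}\le S$, so $S_-\le\lambda S$ by \eqref{eq:bad}. Hence $S_++S_-\le S+2S_-\le\frac{1+\beta_1}{1-\beta_1}S$.
\end{proof}

\begin{lemma}\label{lem:linear}
Run MLorc-Lion on the linear loss $\ip GW$, with additive noise that satisfies Assumption~\ref{ass:var} and does not depend on $W$. Let $Y_t=-\ip G{s_t}$. Suppose there are $J\ge1$ and $\mu>0$ with $\E[Y_{t+J}\mid\F_t]\ge\mu$ for all $t\ge0$. Then MLorc-Lion fails at level $\|G\|_{1,1}$.
\end{lemma}

\begin{proof}
The $Y_t$ are bounded and depend on neither $\alpha$ nor $W_1$. Along each residue class of $t$ modulo $J$, the variables $Y_{t+J}-\E[Y_{t+J}\mid\F_t]$ are bounded martingale differences. By the strong law, $\Sigma_t=\sum_{i\le t}Y_i\to\infty$ almost surely. So there is $B\ge0$ for which the event $\{\inf_t\Sigma_t\ge-B\}$ has probability at least $1/2$.

Let $z_0=\|G\|^2/L$. Define $h(z)=z^2/(2z_0)$ for $|z|\le z_0$ and $h(z)=|z|-z_0/2$ otherwise. The loss $f(W)=h(\ip GW)$ is convex, nonnegative and $L$-smooth. Its gradient is $G$ whenever $\ip GW\ge z_0$. Choose $W_1$ with $\ip G{W_1}=z_0+\bar\alpha B$, and use the same noise and sketches as in the linear run. On the event above, induction shows that the two runs coincide and that $\ip G{W_{t+1}}=z_0+\bar\alpha B+\alpha\Sigma_t\ge z_0$. This quantity tends to infinity almost surely.
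\end{proof}

The next lemma is the main tool for the residual correction. Virtual iterates are standard in error-feedback proofs \citep{karimireddy,yang}, and the last term of the potential is the usual tracking error \citep{guo}. The additional ingredient is the middle term, the difference between the compressed and uncompressed momentum energies. It cancels the first-order effect of the correction without any bound on the compression error.

\begin{lemma}\label{lem:potential}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:var} hold. Take $\beta\in[0,1)$ and $0<\kappa\le1/(25L)$, and put $\eta=1-\beta$ and $\gamma=\kappa\eta$. Suppose that $\tm_0=0$ and
\[
m_t=\beta\tm_{t-1}+\eta g_t,\qquad\|\tm_t\|\le\|m_t\|,\qquad W_{t+1}=W_t-u_t-\kappa(m_t-\tm_t),
\]
where $\tm_t$ and $u_t$ are $\F_t$-measurable and $u_t$ is square integrable. Then there are $\F_{t-1}$-measurable variables $\Phi_t$ with $\Phi_1\le\frac32\Delta$, $\|G_t\|^2\le3L\Phi_t$, and
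\begin{equation}\label{eq:potential}
\E_t\Phi_{t+1}\le\Phi_t-\E_t\ip{G_t}{u_t}-\frac\gamma{10}\|G_t-\tm_{t-1}\|^2+\frac{\E_t\|u_t\|^2}{7\gamma}+9\kappa\eta^2\sigma_b^2 .
\end{equation}
\end{lemma}

\begin{proof}
By induction, all iterates and momenta are square integrable. Put $\theta=\kappa L\le1/25$. For the analysis only, define $M_0=0$ and
\[
M_t=\beta M_{t-1}+\eta g_t,\qquad R_t=M_t-\tm_t,\qquad Z_t=W_t+\kappa R_{t-1}.
\]
Since $R_t=\beta R_{t-1}+(m_t-\tm_t)$, we have $Z_{t+1}=Z_t-u_t-\gamma R_{t-1}$. Let
\begin{gather*}
K_t=\|\tm_{t-1}\|^2-\|M_{t-1}\|^2,\qquad D_t=M_{t-1}-\nabla f(Z_t),\\
\Phi_t=f(Z_t)-\inf f+\frac\kappa2K_t+6\kappa\|D_t\|^2 .
\end{gather*}
Fix $t$, and abbreviate $G=G_t$, $H=\nabla f(Z_t)$, $R=R_{t-1}$, $D=D_t$ and $u=u_t$. The first four are $\F_{t-1}$-measurable, and
\begin{equation}\label{eq:basic}
\|G-H\|\le\theta\|R\|,\qquad \|Z_{t+1}-Z_t\|^2\le2\|u\|^2+2\gamma^2\|R\|^2,\qquad \tm_{t-1}=H+D-R .
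\end{equation}

\emph{Term (a): the loss.} We have $L\le\theta/\gamma$ and $\ip{G-H}u\le\frac{\theta\gamma}4\|R\|^2+\frac\theta\gamma\|u\|^2$. Smoothness and \eqref{eq:basic} therefore give
\begin{equation}\label{eq:a}
f(Z_{t+1})-f(Z_t)\le-\ip Gu-\gamma\ip HR+\frac{5\theta\gamma}4\|R\|^2+\frac{2\theta}\gamma\|u\|^2 .
\end{equation}

\emph{Term (b): the energy difference.} Since $\|\tm_t\|\le\|m_t\|$,
\[
K_{t+1}\le\|m_t\|^2-\|M_t\|^2=\beta^2K_t-2\beta\eta\ip R{g_t}.
\]
The right side is affine in $g_t$, so the dependence of $\tm_t$ on the current noise causes no bias. Also $K_t=\|R\|^2-2\ip{H+D}R$ and $1-\beta^2=\eta(1+\beta)$. Hence
\begin{align}
\frac\kappa2(\E_tK_{t+1}-K_t)
&\le\gamma\ip HR+\gamma(1+\beta)\Big(\ip DR-\tfrac12\|R\|^2\Big)+\gamma\beta\ip{H-G}R\notag\\
&\le\gamma\ip HR-\frac\gamma4\|R\|^2+2\gamma\|D\|^2 .\label{eq:b}
\end{align}
The last step uses $\ip DR\le\|D\|^2+\frac14\|R\|^2$ and $\theta\le1/4$.

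\emph{Term (c): the tracking error.} Write
\[
D_{t+1}=\big[\beta D+\eta(G-H)+\eta(g_t-G)\big]+\big[H-\nabla f(Z_{t+1})\big].
\]
By unbiasedness and convexity, the first bracket has conditional second moment at most $\beta\|D\|^2+\eta\theta^2\|R\|^2+\eta^2\sigma_b^2$. Young's inequality with weights $1+\eta/2\le3/2$ and $1+2/\eta\le3/\eta$ gives
\[
\E_t\|D_{t+1}\|^2\le\Big(1-\frac\eta2\Big)\|D\|^2+\frac32\eta\theta^2\|R\|^2+\frac32\eta^2\sigma_b^2+\frac{3L^2}\eta\E_t\|Z_{t+1}-Z_t\|^2 .
\]
Using $\kappa L^2/\eta=\theta^2/\gamma$ and \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:c}
6\kappa\big(\E_t\|D_{t+1}\|^2-\|D\|^2\big)\le-3\gamma\|D\|^2+45\theta^2\gamma\|R\|^2+\frac{36\theta^2}\gamma\E_t\|u\|^2+9\kappa\eta^2\sigma_b^2 .
\end{equation}

\emph{Combining the terms.} Add \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c}. The terms $\gamma\ip HR$ cancel. Since $\frac14-\frac54\theta-45\theta^2\ge\frac18$ and $2\theta+36\theta^2\le\frac17$,
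\[
\E_t\Phi_{t+1}\le\Phi_t-\E_t\ip Gu-\gamma\Big(\tfrac18\|R\|^2+\|D\|^2\Big)+\frac{\E_t\|u\|^2}{7\gamma}+9\kappa\eta^2\sigma_b^2 .
\]
By \eqref{eq:basic} and Cauchy--Schwarz, $\|G-\tm_{t-1}\|^2\le((1+\theta)\|R\|+\|D\|)^2\le10(\frac18\|R\|^2+\|D\|^2)$. This proves \eqref{eq:potential}.

\emph{Bounds on the potential.} Initially, $\Phi_1=\Delta+6\kappa\|G_1\|^2\le(1+12\theta)\Delta\le\frac32\Delta$. Next, $\|M_{t-1}\|^2\le2\|H\|^2+2\|D\|^2$ and $f(Z_t)-\inf f\ge\|H\|^2/(2L)$ imply
\[
L\Phi_t\ge\big(\tfrac12-\theta\big)\|H\|^2+5\theta\|D\|^2+\tfrac\theta2\|\tm_{t-1}\|^2 .
\]
By \eqref{eq:basic}, $\|G\|\le(1+\theta)\|H\|+\theta\|D\|+\theta\|\tm_{t-1}\|$. Cauchy--Schwarz then gives
\[
\|G\|^2\le\Big(\frac{(1+\theta)^2}{1/2-\theta}+\frac\theta5+2\theta\Big)L\Phi_t\le3L\Phi_t .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

By smoothness,
\[
f(W_{t+1})\le f(W_t)-\alpha\ip{g_t}{s_t}+\alpha\|g_t-G_t\|_{1,1}+\tfrac12\alpha^2dL .
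\]
Sum over $t$, apply Lemma~\ref{lem:align}, and take expectations. We have $\E\|g_t-G_t\|_{1,1}\le\sqrt d\,\sigma_b$, and Jensen's inequality gives $\E\|g_t\|_{1,1}\ge\E\|G_t\|_{1,1}$. Thus
\[
\frac{1-\rho}{1+\rho}\,\mathcal G_T\le\frac\Delta{\alpha T}+\frac{\alpha dL}2+\sqrt d\,\sigma_b .
\]
Substituting the value of $\alpha$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In both parts we verify the hypothesis of Lemma~\ref{lem:linear}. Write $\beta=\beta_2$ and $\eta=1-\beta$.

\textbf{Part (i).} \emph{Step 1: the gradient.} Let $e_1\in\R^m$ be the first basis vector, and set
\[
w=\frac{(0,1,\dots,1)^\top}{\sqrt{m-1}}\in\R^m,\qquad
\bar w=\frac{(1,\dots,1)^\top}{\sqrt{n-k}}\in\R^{n-k},\qquad x=e_1-\frac{\beta_1}3w .
\]
Choose $A\in\R^{m\times k}$ with orthonormal columns, the first equal to $(e_1+w)/\sqrt2$ and the others orthogonal to $e_1$ and $w$. This is possible because $k<m$. Put $\Pi=AA^\top$ and, for $\delta>0$ chosen below,
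\[
G=[\,A,\ \delta x\bar w^\top\,].
\]
Multiplying $G$ by a positive constant only rescales $m_t$, $\tm_t$, $c_t$ and $Y_t$. So this matrix suffices for every level $\ell$.

With $g_t=G$, (R1) gives $m_t=[X_t',\delta y_t'\bar w^\top]$ and $\tm_t=[X_t,\delta y_t\bar w^\top]$, where $X_0=0$, $y_0=0$ and
\[
X_t'=\beta X_{t-1}+\eta A,\qquad X_t=P_tX_t',\qquad y_t'=\beta y_{t-1}+\eta x,\qquad y_t=P_ty_t'.
\]
By induction, $X_t$ and $X_t'$ have spectral norm at most $1$, and $\|y_t\|,\|y_t'\|\le\|x\|\le2$. Let $\psi_t=\|y_t-\Pi x\|\le4$.

\emph{Step 2: the stored subspace follows $A$.} We find $\delta=\delta(k,\beta)$ and $j\ge1$ such that
\begin{equation}\label{eq:psi}
\E[\psi_{t+j}\mid\F_t]\le1/100\qquad\text{for all }t\ge0 .
\end{equation}

Suppose first that $k=r+p$. Let $\Omega'$ be the top $k\times k$ block of the sketch at step $t$, and let $z^\top$ be $\bar w^\top$ times the remaining block. Then $\Omega'$ and $z\in\R^k$ are independent standard Gaussians, independent of $\F_{t-1}$. By (R2), $(I-P_t)(X_t'\Omega'+\delta y_t'z^\top)=0$. Hence, almost surely,
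\[
\|(I-P_t)X_t'\|_{\rm op}\le\chi_t:=\min\{1,\,2\delta\|z^\top(\Omega')^{-1}\|\}.
\]
The mean $\omega=\E\chi_t$ depends only on $k$ and $\delta$. By dominated convergence, $\omega\to0$ as $\delta\to0$.

Let $\phi_t=\|A-X_t\|_{\rm op}\le2$. Since $(I-P_t)X_t=0$, we have $\|P_t-\Pi\|_{\rm op}=\|(I-P_t)A\|_{\rm op}\le\phi_t$. The identities
\[
A-X_t=\beta(A-X_{t-1})+(I-P_t)X_t',\qquad y_t-\Pi x=(P_t-\Pi)y_t'+\beta\Pi(y_{t-1}-\Pi x)
\]
give $\phi_t\le\beta\phi_{t-1}+\chi_t$ and $\psi_t\le\beta\psi_{t-1}+2\phi_t$. Unrolling them,
\[
\E[\phi_{t+j}\mid\F_t]\le2\beta^j+\omega/\eta,\qquad \E[\psi_{t+j}\mid\F_t]\le4(j+1)\beta^j+2\omega/\eta^2 .
\]
Taking $\delta$ small and $j$ large proves \eqref{eq:psi}.

Suppose instead that $k=r$ and $p\ge1$, and take $\delta=1/800$. The singular values of $G$ satisfy $\sigma_k(G)\ge1>2\delta\ge\sigma_{k+1}(G)$. Let $P$ project onto its leading $k$ left singular vectors. Each $m_t$ has rank at most $k+1\le r+p$. By (R3) and induction, almost surely
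\[
m_t=(1-\beta^t)PG+(1-\beta)(I-P)G,\qquad \tm_t=(1-\beta^t)PG .
\]
Moreover, $\|P-\Pi\|_{\rm op}=\|(I-P)A\|_{\rm op}\le\sigma_{k+1}(G)\le2\delta$. Hence $\psi_t\le2\beta^t+4\delta$, and \eqref{eq:psi} holds for large $j$. In this case $\delta$ does not depend on $\beta$.

\emph{Step 3: the sign step ascends.} The last $n-k$ columns of $c_t$ are positive multiples of $q_t=\beta_1y_{t-1}+(1-\beta_1)x$. Since $\|A\|_{1,1}\le k\sqrt m\le2k\sqrt{m-1}$,
\[
Y_t\ge-2k\sqrt{m-1}-\delta\sqrt{n-k}\,\ip x{\sign(q_t)} .
\]
We have $\Pi x=\frac12(1-\beta_1/3)(e_1+w)$. So for $i\ge2$,
\[
(q_t)_i=\beta_1\left[\frac{1+\beta_1}{6\sqrt{m-1}}+(y_{t-1}-\Pi x)_i\right].
\]
Because $\sum_{i\ge2}|(y_{t-1}-\Pi x)_i|\le\sqrt{m-1}\,\psi_{t-1}$, at most $6(m-1)\psi_{t-1}$ of these entries are nonpositive. Using $\beta_1\sqrt{m-1}\ge4$, we get
\[
-\ip x{\sign(q_t)}\ge-1+\frac{\beta_1\sqrt{m-1}}3(1-12\psi_{t-1})\ge\beta_1\sqrt{m-1}\Big(\frac1{12}-4\psi_{t-1}\Big).
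\]
Set $C=72k/\delta$. By \eqref{eq:psi} and $\beta_1\sqrt{n-k}\ge C$,
\[
\E[Y_{t+j+1}\mid\F_t]\ge\sqrt{m-1}\Big(\frac{\delta\beta_1\sqrt{n-k}}{24}-2k\Big)\ge k\sqrt{m-1}>0 .
\]
Lemma~\ref{lem:linear} now applies.

\textbf{Part (ii).} Let $\mathbf 1$ be the $m\times n$ matrix of ones, $a=\sigma/\sqrt{8bd}$ and $G=\frac a2\mathbf 1$. Each sample carries the noise $a(8b\xi-1)\mathbf 1$, where $\xi$ is Bernoulli with mean $1/(8b)$. This noise has mean zero and variance $a^2d(8b-1)\le\sigma^2$.

Then $g_t=a(N_t-\frac12)\mathbf 1$, where $N_t\in[0,8b]$ is $8$ times the number of successes in the batch. We have $\E N_t=1$ and $\Pr[N_t>0]\le1/8$. Every $m_t$ has rank at most one, so compression is exact by (R3). Thus $\tm_t=a(\mu_t-\frac12)\mathbf 1$, where $\mu_0=\frac12$ and $\mu_t=\beta\mu_{t-1}+\eta N_t\in[0,8b]$. It follows that
\[
c_t=a\big(\beta_1\mu_{t-1}+(1-\beta_1)N_t-\tfrac12\big)\mathbf 1 .
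\]
Since $\beta_1\le1/8$, we have $s_t=-\mathbf 1$ unless $N_t>0$ or $\mu_{t-1}\ge4$. Choose $j$ with $8b\beta^j\le1/4$, so that $\E[\mu_{t+j}\mid\F_t]\le5/4$. Markov's inequality gives
\[
\Pr[s_{t+j+1}\ne-\mathbf 1\mid\F_t]\le\tfrac18+\tfrac5{16}=\tfrac7{16}.
\]
Hence $\E[Y_{t+j+1}\mid\F_t]\ge\|G\|_{1,1}/8$. Lemma~\ref{lem:linear} gives failure at level $\|G\|_{1,1}=\sigma\sqrt{d/(32b)}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

RSVD satisfies $\|\tm_t\|\le\|m_t\|$ by (R1). Apply Lemma~\ref{lem:potential} with $\beta=\beta_2$ and $u_t=\alpha s_t$, so that $\|u_t\|^2\le\alpha^2d$. We have
\[
\ip{G_t}{s_t}\ge\|c_t\|_{1,1}-\|G_t-c_t\|_{1,1}\ge\|G_t\|_{1,1}-2\sqrt d\,\|G_t-c_t\|,
\]
and $\E_t\|G_t-c_t\|\le\|G_t-\tm_{t-1}\|+(1-\beta_1)\sigma_b$. Insert these bounds in \eqref{eq:potential}, and use $2\alpha\sqrt d\,z\le\frac\gamma{10}z^2+10\alpha^2d/\gamma$ with $z=\|G_t-\tm_{t-1}\|$. This gives
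\[
\E_t\Phi_{t+1}\le\Phi_t-\alpha\|G_t\|_{1,1}+\frac{11\alpha^2d}{\kappa\eta}+9\kappa\eta^2\sigma_b^2+2\alpha(1-\beta_1)\sqrt d\,\sigma_b .
\]
Since $\Phi_1\le\frac32\Delta$ and $\Phi_{T+1}\ge0$, summing yields
\[
\mathcal G_T\le\frac{3\Delta}{2\alpha T}+\frac{11\alpha d}{\kappa\eta}+\frac{9\kappa\eta^2\sigma_b^2}\alpha+2(1-\beta_1)\sqrt d\,\sigma_b .
\]
By the choice of $\kappa$, the second term is at most $275L\alpha d/\eta+11\sqrt{d\eta}\,\sigma_b$, and the third is at most $9\sqrt{d\eta}\,\sigma_b$. This proves \eqref{eq:main}.

For the tuned parameters, $\eta_*^2\sigma_b^2\le L\Delta/T$. Every term of \eqref{eq:main} is then at most a numerical multiple of
\begin{equation}\label{eq:max}
\sqrt{\frac{dL\Delta}{\eta_*T}}=\max\left\{\sqrt{\frac{dL\Delta}T},\ \sqrt d\Big(\frac{L\Delta\sigma_b^2}T\Big)^{1/4}\right\},
\end{equation}
which proves \eqref{eq:rate}.

The argument used three facts about the direction: $\ip{c_t}{s_t}=\|c_t\|_{1,1}$, $\|s_t\|^2\le d$, and $|\ip X{s_t}|\le\|X\|_{1,1}\le\sqrt d\,\|X\|$ for all $X$. They also hold for the polar factor and the nuclear norm, with $\min\{m,n\}$ in place of $d$. This proves the Muon version. \qed

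\subsection{Proof of Theorem~\ref{thm:adam}}\label{app:adam}

\textbf{Formal statement of Theorem~\ref{thm:adam}.} Let Assumptions~\ref{ass:smooth} and~\ref{ass:var} hold. Run MLorc-Adam-R with $1-\beta_1=\eta_*$, $\kappa=1/(25L)$ and $\alpha=\varepsilon\kappa\eta_*/5$. Then, for all $\beta_2\in[0,1)$, $\varepsilon>0$, $r\ge1$, $p\ge0$ and $b\ge1$,
\[
\mathcal G_T\le23\,\Lambda\left[\sqrt{\frac{dL\Delta}T}+\sqrt d\Big(\frac{L\Delta\sigma^2}{bT}\Big)^{1/4}\right].
\]

\begin{proof}
Let $a_t=1+\sqrt{\hat v_t}/\varepsilon$, whose entries are at least $1$. Apply Lemma~\ref{lem:potential} with $\beta=\beta_1$ and $u_t=\frac\gamma5m_t/a_t$. Since $\|u_t\|\le\frac\gamma5\|m_t\|$, square integrability follows by induction. Put $V_t=\sum_{i,j}(G_t)_{ij}^2/(a_t)_{ij}$. The identity $2yz=y^2+z^2-(y-z)^2$, applied entrywise, gives
\[
\ip{G_t}{u_t}\ge\frac\gamma{10}V_t+\frac5{2\gamma}\|u_t\|^2-\frac\gamma{10}\|G_t-m_t\|^2 .
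\]
Also $\E_t\|G_t-m_t\|^2\le\|G_t-\tm_{t-1}\|^2+\eta_*^2\sigma_b^2$. So \eqref{eq:potential} implies
\[
\E\Phi_{t+1}\le\E\Phi_t-\frac\gamma{10}\E V_t+10\kappa\eta_*^2\sigma_b^2\le\E\Phi_t-\frac\gamma{10}\E V_t+\frac{2\Delta}{5T}.
\]
Consequently, $\E\Phi_t\le2\Delta$ for $t\le T$, and
\[
\frac1T\sum_{t=1}^T\E V_t\le\frac{20\Delta}{\gamma T}=\frac{500L\Delta}{\eta_*T}.
\]
The bound $\|G_t\|^2\le3L\Phi_t$ gives $\E\|g_t\|^2\le\nu^2:=6L\Delta+\sigma_b^2$ for $t\le T$.

It remains to control $a_t$. The map $\Gamma$ does not increase the Frobenius norm, because the square of a mean is at most the mean of the squares. Together with (R1) and $\|g_t^2\|\le\|g_t\|^2$, this gives $\|v_t\|\le\beta_2\|v_{t-1}\|+(1-\beta_2)\|g_t\|^2$, where $v_0=0$. Hence $\E\|\hat v_t\|\le\nu^2$. By H\"older's inequality, $\sum_{i,j}\sqrt{(\hat v_t)_{ij}}\le d^{3/4}\|\hat v_t\|^{1/2}$. Therefore
\[
\E\|a_t\|_{1,1}\le d+d^{3/4}\nu/\varepsilon=d\Lambda^2 .
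\]
Finally, $\|G_t\|_{1,1}\le(V_t\|a_t\|_{1,1})^{1/2}$. Cauchy--Schwarz over $t$ and the randomness gives $\mathcal G_T\le\Lambda\sqrt{500\,dL\Delta/(\eta_*T)}$. The statement follows from \eqref{eq:max}.
\end{proof}

\end{document}
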